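\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Choosing the time measure so that trajectory matching has no spurious stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dynamical model is usually trained by integrating its error against a measure on the time axis. The paper asks which measures make this non-convex loss free of spurious stationary points for stable linear models of every order. The classical example is geometric discounting over an infinite horizon. It is shown that for two or more trajectories this is the only such measure. For a single trajectory there are many more, including hyperbolic discounting and the reciprocal of any positive Bernstein function, and an exact criterion is given when the reciprocal weights form a moment sequence with a positive limit. For scalar measurements a finite horizon suffices: a binomial taper removes every spurious stationary point, while the customary uniform weights do not. The proofs count the zeros that stationarity forces on the source term of the adjoint equation.
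\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Neural differential equations and recurrent networks are trained by matching simulated trajectories to measured ones, and gradient descent on this objective often stalls \cite{Chen,Ribeiro,Turan}. The usual remedies shorten the horizon, schedule it, or reweight the time steps, see \cite{Aceituno,Benechehab,Farenga,Persson} for recent methods and analyses. Fekete, Moln\'ar and Simon \cite{FMS} write the loss as an integral against an arbitrary time measure $\sigma$, and show that $\sigma$ enters the adjoint equation only as a factor of its source term. We use this idea to study a question they do not consider: for which $\sigma$ is every stationary point of the loss a global minimum?

We pose the question for linear models sampled at unit time steps. Let $\sigma=\sum_{k\ge0}w_k\delta_k$, where the weights are bounded, $w_k>0$ for $k<N$, and $w_k=0$ for $k\ge N$. The horizon $N\ge2$ may be infinite. The model has a transition matrix $A\in\R^{n\times n}$, a matrix $B\in\R^{n\times m}$ whose columns are the initial states of $m$ trajectories, and a readout $C\in\R^{d\times n}$. All three are learned by minimizing
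\begin{equation}
\LL(A,B,C)=\frac12\sum_{k\ge0}w_k\|CA^kB-y_k\|_F^2,\qquad y_k=C_*A_*^kB_*,
\label{eq:loss}
\end{equation}
where the data come from an unknown triple of the same size. Both $A$ and $A_*$ are \emph{stable}, that is, their eigenvalues lie in the open unit disc.

A stationary point is \emph{spurious} if $\LL>0$ there. Points such as $B=0$, $C=0$ are stationary for every $\sigma$, so some non-degeneracy must be required. A triple is \emph{controllable} if the columns of the matrices $A^kB$ span $\R^n$, and \emph{minimal} if the rows of the matrices $CA^k$ do so as well. We call $w$ \emph{unimodal for $m$ trajectories} if no choice of $n$, $d$ and data gives a minimal spurious stationary point.

The weights $w_k\equiv1$ are unimodal. This goes back to S\"oderstr\"om and Stoica \cite{Soderstrom,SoderstromStoica} for $m=d=1$, and is due to Baratchart and Olivi \cite{BaratchartOlivi} in general. Rescaling $A$ extends it to the geometric weights $w_k=\gamma^k$. These arguments use that a time shift only multiplies $\sigma$ by a constant, which is false for all other weights, and in particular on any finite horizon. Hardt, Ma and Recht \cite{HMR} obtain convergence rates by comparing the loss with its infinite-horizon version, under a passivity condition. Discounting can enforce that condition, but only with a factor that shrinks as $n$ grows. To our knowledge, it has remained open whether geometric weights are necessary, and whether a slowly decaying weighting of finitely many samples can work for all orders.

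The paper is organized in the following way. Section~\ref{sec:general} turns stationarity into conditions on the source of the adjoint equation. Sections~\ref{sec:single} and~\ref{sec:multiple} treat one and several trajectories, respectively. Section~\ref{sec:application} covers local minima, continuous time and models without a readout, and Section~\ref{sec:examples} gives examples.

The new results answer both questions. For $m\ge2$, Theorem~\ref{thm:multi} is a complete classification: only the geometric weights on an infinite horizon are unimodal. For $m=1$ this is no longer true. Theorem~\ref{thm:finite} gives a slowly decaying finite-horizon weighting for scalar data. Theorem~\ref{thm:cone} gives an infinite-dimensional family of weightings for data of any dimension, and Theorem~\ref{thm:sharp} shows that its defining condition is sharp within a natural class.

\section{General approach}
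\label{sec:general}

Let $x_k=A^kB$ be the state, $u_k=Cx_k$ the output, and $r_k=u_k-y_k$ the residual. We write $w\circ f$ for the termwise product $(w_kf_k)$, and put $v_k=1/w_k$ for $k<N$. The discrete form of the adjoint equation of \cite{FMS} is
\begin{equation}
a_k=A^\top a_{k+1}+C^\top g_k,\qquad a_k\to0\ \text{ as }k\to\infty,\qquad g=w\circ r.
\label{eq:adjoint}
\end{equation}
Its solution is $a_k=\sum_{j\ge0}(A^\top)^jC^\top g_{k+j}$, and termwise differentiation of \eqref{eq:loss} gives
\begin{equation}
\nabla_B\LL=a_0,\qquad \nabla_A\LL=\sum_{k\ge0}a_{k+1}x_k^\top,\qquad \nabla_C\LL=\sum_{k\ge0}g_kx_k^\top.
\label{eq:gradient}
\end{equation}
Hence stationarity imposes conditions on the source $g$ that do not involve $\sigma$. The measure only determines how $g$ is related to $r$.

We identify a real square-summable sequence $f$ with the function $f(z)=\sum_kf_kz^k$. The unweighted inner product $\ip fh=\sum_kf_k\cdot h_k$ is then the mean of $f\cdot\bar h$ over the unit circle. A \emph{stable polynomial} is a real monic polynomial with all roots in the open disc. For such a $p$ of degree $n$, let
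\[
\tilde p(z)=z^np(1/z),\qquad V_p=\{U/\tilde p:\ U\in\R[z],\ \deg U<n\}.
\]
This is the solution space of the linear recurrence with characteristic polynomial $p$. We say that $p$ \emph{divides} $f$ if $f/p$ is analytic in the disc. For vector sequences these notions are meant coordinatewise.

\begin{lem}
\label{lem:divide}
A sequence $f$ is orthogonal to $V_p$ if and only if $p$ divides $f$.
\end{lem}
\begin{proof}
With $U^\sharp(z)=z^{n-1}U(1/z)$, we have
\[
\ip f{U/\tilde p}=\frac1{2\pi i}\oint_{|z|=1}\frac{fU^\sharp}{p}\,dz.
\]
The polynomial $U^\sharp$ can have arbitrary Hermite data at the $n$ roots of $p$. So these integrals all vanish exactly when $f/p$ has no pole.
\end{proof}

Unless stated otherwise, $p$ and $q$ are the characteristic polynomials of $A$ and $A_*$. Thus $u\in V_p$ and $y\in V_q$. The next statement is a weighted form of the classical interpolation conditions \cite{MeierLuenberger}.

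\begin{prop}
\label{prop:stationary}
Let $m=1$ and let the triple be controllable. If $\nabla_C\LL=0$, then $p$ divides $g$. If also $\nabla_A\LL=0$, then
\begin{equation}
\ip g{Fu}=0\qquad\text{for every }F=D/\tilde p,\quad D\in\R[z],\ \deg D\le n.
\label{eq:second}
\end{equation}
\end{prop}
\begin{proof}
The $n$ coordinates of $x$ lie in $V_p$, and by controllability they form a basis of it. The first claim follows from \eqref{eq:gradient} and Lemma~\ref{lem:divide}. For $\kappa\in\R^n$, the solution of the adjoint equation gives
\[
x_0^\top(\nabla_A\LL)\kappa=\sum_{j,k\ge0}(g_{j+k+1}\cdot u_j)\,\kappa^\top x_k=\ip g{z(\kappa^\top x)u}.
\]
This proves \eqref{eq:second} when $F(0)=0$. For constant $F$ it follows from the first claim.
\end{proof}

\section{The case of a single trajectory}
\label{sec:single}

Throughout this section $m=1$.

\subsection{A finite horizon}

For an integer $H\ge1$, consider the binomial taper
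\begin{equation}
w_k=\binom{2H}{H+k}\Big/\binom{2H}{H},\qquad 0\le k\le H,\qquad N=H+1.
\label{eq:binomial}
\end{equation}
It decays slowly at first, since $w_k=\prod_{i\le k}\bigl(1-\frac{2i-1}{H+i}\bigr)\ge1-k^2/H$. The function $\sum_{|k|\le H}w_{|k|}e^{ikt}$ is the de la Vall\'ee Poussin kernel. We use the following theorem of P\'olya and Schoenberg \cite{PolyaSchoenberg}: \emph{convolution with this kernel does not increase the number of cyclic sign changes of a real continuous $2\pi$-periodic function.} It limits the number of zeros that the source term can have.

\begin{lem}
\label{lem:count}
Let $w$ be given by \eqref{eq:binomial}, let $s$ be a stable polynomial of degree $j\ge1$, and let $f\in V_s$. If $G=w\circ f$ has at least $j$ zeros in the open disc, counted with multiplicity, then $G=0$.
\end{lem}
\begin{proof}
Suppose that $G\ne0$. After replacing $z$ by $\tau z$, with $\tau<1$ close to $1$, we may assume that neither $f$ nor $G$ vanishes on the unit circle. Let $\psi(t)$ be a continuous argument of $f(e^{it})$. We bound its total variation from both sides.

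The argument of $G(e^{it})$ increases by at least $2\pi j$ over a period. Hence $\operatorname{Re}(e^{-i\theta}G)$ has at least $2j$ cyclic sign changes for every $\theta$. The kernel is real, so this function is the convolution of $\operatorname{Re}(e^{-i\theta}f)$ with it. Therefore $\operatorname{Re}(e^{-i\theta}f)$ has at least $2j$ zeros on the circle, and
\begin{equation}
\int_0^{2\pi}|\psi'|\,dt=\int_0^\pi\#\{t\in[0,2\pi):\ \psi(t)\equiv\theta\bmod\pi\}\,d\theta\ge2\pi j.
\label{eq:variation}
\end{equation}

For $|\lambda|\ne1$, put $P_\lambda(t)=(1-|\lambda|^2)/|e^{it}-\lambda|^2$, so that
\[
\frac{d}{dt}\arg(e^{it}-\lambda)=\frac{1+P_\lambda(t)}2,\qquad\int_0^{2\pi}|P_\lambda|\,dt=2\pi.
\]
Put $P_\infty=-1$, and write $f=U/\tilde s$. If missing roots are placed at infinity, then $U$ has $j-1$ roots $\lambda_i$, and $\tilde s$ has $j$ roots $\lambda_i'$. The latter all lie outside the closed disc. Thus
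\[
2\psi'=-1+\sum_{i=1}^{j-1}P_{\lambda_i}+\sum_{i=1}^j(-P_{\lambda_i'}).
\]
There are $2j$ terms, each of $L^1$ norm $2\pi$. The first is negative and the last is positive, so the triangle inequality is strict. We get $\int|\psi'|\,dt<2\pi j$, contrary to \eqref{eq:variation}.
\end{proof}

\begin{theo}
\label{thm:finite}
Let $m=d=1$ and let $w$ be given by \eqref{eq:binomial}. For every order $n$ and all data as in \eqref{eq:loss}, every stable controllable stationary point has $\LL=0$. If $N\ge2n$, then its output equals $y_k$ for all $k\ge0$.
\end{theo}
\begin{proof}
Write $u=U/\tilde p$. By Proposition~\ref{prop:stationary}, $g=pE$ with $E$ analytic. The computation in Lemma~\ref{lem:divide} turns \eqref{eq:second} into
\[
\oint_{|z|=1}\frac{EU^\sharp}{p}\,z^nD(1/z)\,dz=0\qquad\text{whenever }\deg D\le n,
\]
so $EU^\sharp/p$ has no pole in the disc. Let $p_1$ be the monic denominator of $U^\sharp/p$ in lowest terms, with $p_1=1$ if $u=0$. Then $p_1$ divides $E$, and $u\in V_{p_1}$.

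Consequently $r\in V_{p_1q}$, while $g=w\circ r$ is divisible by $p_1p$, which has the same degree as $p_1q$. Lemma~\ref{lem:count} gives $g=0$, that is, $\LL=0$. Finally, an element of $V_{pq}$ whose first $2n$ terms vanish is zero.
\end{proof}

\subsection{An infinite horizon}

For vector data, \eqref{eq:second} no longer gives additional zeros of the individual coordinates of $g$. We use instead one well-chosen function $F$. The argument applies to the weights whose reciprocals have the form
\begin{equation}
v_k=\int_{[0,1]}\frac{1-\rho^k}{1-\rho}\,d\alpha(\rho)+\int_{[0,1]}(1+\rho^k)\,d\beta(\rho),
\label{eq:cone}
\end{equation}
where $\alpha$ and $\beta\ne0$ are finite positive measures. Here $0^0=1$, and the first integrand equals $k$ at $\rho=1$.

This family contains every Bernstein function \cite{SSV} that is positive at zero, that is, every
\begin{equation}
v(t)=c_0+c_1t+\int_{(0,\infty)}(1-e^{-st})\,d\eta(s),
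\label{eq:bernstein}
\end{equation}
with $c_0>0$, $c_1\ge0$, $\eta\ge0$ and $\int\min(1,s)\,d\eta<\infty$. To see this, substitute $\rho=e^{-s}$. Examples are hyperbolic discounting $w_k=1/(1+ck)$, and $w_k=(1+k)^{-\theta}$ for $0\le\theta\le1$.

On the unit circle, let
\[
\mu=\Bigl|\frac{\tilde q}{\tilde p}\Bigr|^2=\frac{q\tilde q}{p\tilde p}.
\]
There is a unique $F=D/\tilde p$, with $D$ real and $\deg D\le n$, such that
\begin{equation}
F+\bar F=\mu\quad\text{on the unit circle}.
\label{eq:F}
\end{equation}
Indeed, $D\mapsto2\operatorname{Re}(D\bar{\tilde p})$ maps into the cosine polynomials of degree at most $n$, a space of the same dimension. The map is injective, because an analytic function that is real at $0$ and has zero real part on the circle vanishes.

\begin{theo}
\label{thm:cone}
Let $v$ have the form \eqref{eq:cone}, and let $n$ and $d$ be arbitrary. At a stable controllable triple with $\nabla_C\LL=0$ and $\LL>0$, the function $F$ of \eqref{eq:F} satisfies $\ip g{Fu}>0$. In particular, every stable controllable stationary point has $\LL=0$.
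\end{theo}
\begin{proof}
Since $p$ divides $g$, the function $h=\mu g$ extends analytically to a neighborhood of the closed disc, and $q$ divides it. Also $p$ divides $Fg$. Lemma~\ref{lem:divide} gives $\ip hy=0$ and $\ip{Fg}u=0$. Hence, by \eqref{eq:F},
\begin{equation}
\ip g{Fu}=\ip hu=\ip hr=\sum_{k\ge0}v_k\,g_k\cdot h_k.
\label{eq:identity}
\end{equation}

Let $\varphi(\rho)=\sum_k(g_k\cdot h_k)\rho^k$, which is the mean of $g\cdot\bar h$ over the circle $|z|^2=\rho$. Denote the coordinates by $g^i$ and $h^i$. As $\mu>0$ on the unit circle, $\varphi(1)$ is the mean of $\sum_i|g^ih^i|$ there. It is positive because $g\ne0$.

Take a root $\lambda$ of $p$, and put $b(z)=(z-\lambda)/(1-\bar\lambda z)$. Then $|b|=1$ on the unit circle, and $|b|\le1-c(1-\rho)$ on $|z|^2=\rho$, where $c=(1-|\lambda|)/4$. Each $g^ih^i/b$ is analytic, so the circular means of its modulus increase with the radius. It follows that
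\[
|\varphi(\rho)|\le\bigl(1-c(1-\rho)\bigr)\varphi(1),\qquad0\le\rho\le1.
\]
The coefficients of $\varphi$ decay geometrically, so we may insert \eqref{eq:cone} into \eqref{eq:identity} and sum under the integrals:
\[
\ip g{Fu}=\int\frac{\varphi(1)-\varphi(\rho)}{1-\rho}\,d\alpha(\rho)+\int\bigl(\varphi(1)+\varphi(\rho)\bigr)\,d\beta(\rho).
\]
Both integrands are positive on $[0,1]$, which proves the first claim. The second follows from \eqref{eq:second}.
\end{proof}

Theorems~\ref{thm:finite} and~\ref{thm:cone} remain true if $w_k$ is multiplied by $\gamma^k$ with $0<\gamma\le1$, since this amounts to multiplying $A$ and $A_*$ by $\sqrt\gamma$.

Let $\Pi_p$ be the projection onto $V_p$ in the norm $\|f\|_w^2=\sum_kw_k|f_k|^2$. At a controllable pair $(A,B)$, the loss with the best readout is $\Psi(p)=\frac12\|y-\Pi_py\|_w^2$. The function $F$ does not depend on $w$, so a single path descends all these losses at once.

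\begin{cor}
From every stable polynomial $p$ of degree $n$ there is a path of stable polynomials converging to $q$ along which $\Psi$ is non-increasing, simultaneously for all weights \eqref{eq:cone} and all $y\in V_q$.
\end{cor}
\begin{proof}
Follow the smooth vector field $\frac d{dt}\tilde p=(F-F(0))\tilde p$. With its numerator fixed, $u$ moves with velocity $-(F-F(0))u$. As the readout is optimal, $\frac d{dt}\Psi=-\ip g{Fu}$, which is negative unless $\Psi=0$.

It remains to prove convergence, and for this we take $w\equiv1$. The map $\Pi_p:V_q\to V_p$ is invertible, since otherwise $C=0$ would be a spurious stationary point for some $y\in V_q$. Its least singular value does not decrease along the path, because $\|\Pi_py\|$ does not decrease for any $y\in V_q$. If a root $\lambda$ of $p$ approached the unit circle, then the unit vector $(\sqrt{1-|\lambda|^2}\,\lambda^k)_k$ of the complexification of $V_p$ would become asymptotically orthogonal to $V_q$, which is impossible. So the path stays in a compact set of stable polynomials. For data whose coordinates span $V_q$, the function $\Psi$ is a strict Lyapunov function that vanishes only at $q$. Hence the path converges to $q$.
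\end{proof}

\subsection{Weightings that fail}

Call a pair $(p,q)$ of stable polynomials of degree $n\le N$ \emph{degenerate} if $w\circ f\perp V_p$ for some nonzero $f\in V_q$. The condition $n\le N$ makes $\|\cdot\|_w$ a norm on these spaces, so $(p,p)$ is never degenerate.

\begin{lem}
\label{lem:fail}
Let $2\le n\le N$ and let $(p,q_0)$ be non-degenerate. Suppose that every path of stable polynomials from $p$ to $q_0$ meets some $q$ with $(p,q)$ degenerate. Then there is a controllable spurious stationary point with $d=1$, and a minimal one with $d=n+1$.
\end{lem}
\begin{proof}
The stable polynomials of degree $n$ form a connected open subset of $\R^n$, and finitely many points cannot separate it. So $(p,q)$ is degenerate for infinitely many $q$.

Only finitely many $q$ satisfy $\Pi_pV_q\subset V_{p_1}$ for some proper monic divisor $p_1$ of $p$. Indeed, fix a nonzero $e\in V_p$ that is $w$-orthogonal to $V_{p_1}$. Any such $q$ divides $w\circ e$, which has finitely many zeros in the closed disc. Choose a degenerate pair $(p,q)$ with $q$ outside this finite set, and let $f$ be as in the definition.

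We use the controllable companion realization, whose state is $x(z)=(1,z,\dots,z^{n-1})^\top/\tilde p$. For the data $y=f$, the readout $C=0$ is stationary by \eqref{eq:adjoint} and \eqref{eq:gradient}. This proves the first claim.

Now let $y=(f,\varepsilon f^1,\dots,\varepsilon f^n)$, where the $f^i$ form a basis of $V_q$. By Lemma~\ref{lem:divide}, the function $s\mapsto\|\Pi_sf\|_w^2$ has an isolated zero at $s=p$. For small $\varepsilon$, therefore, $s\mapsto\|\Pi_sy\|_w^2$ has a local minimizer $p_\varepsilon$, with $p_\varepsilon\to p$. Together with its best readout, $p_\varepsilon$ is stationary among companion realizations. It is then stationary for $\LL$, since controllable triples are brought to companion form by a smoothly varying change of basis. Its loss tends to $\frac12\|f\|_w^2>0$.

The proper shift-invariant subspaces of $V_p$ are the spaces $V_{p_1}$ above. So the choice of $q$ says that the realization of $(\Pi_pf^1,\dots,\Pi_pf^n)$ is minimal. Minimality is an open condition and is unaffected by scaling the outputs, so it holds at $p_\varepsilon$ too.
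\end{proof}

We first apply the lemma to the weights most often used in practice. The case $\gamma=1$ is the ordinary mean squared error.

\begin{prop}
Let $3\le N<\infty$ and $w_k=\gamma^k$ for $k<N$. If $\gamma>2/(N-1)^2$, then both conclusions of Lemma~\ref{lem:fail} hold.
\end{prop}
\begin{proof}
Take $n=N-1$ and write $p=\sum_kp_kz^k$. Restricted to the first $N$ times, $V_p$ is the hyperplane $\sum_kp_kf_k=0$. Hence $(p,q)$ is degenerate exactly when $\sum_kv_kp_kq_k=0$. This sum is positive for $q=p$.

Choose $\tau\in(0,1)$ with $\gamma\tau^2=2/n^2$. For $p=(z+\tau)^n$ and $q_0=(z-\tau)^n$ the sum equals
\[
\gamma^{-n}\sum_{i=0}^n(-1)^i\binom ni^2\Bigl(\frac2{n^2}\Bigr)^i\le\gamma^{-n}\Bigl(1-2+\frac{(n-1)^2}{n^2}\Bigr)<0,
\]
because the terms decrease in modulus from $i=1$ on. So the sum vanishes somewhere on every path from $p$ to $q_0$.
\end{proof}

Next, we show that \eqref{eq:cone} is the exact condition when the reciprocal weights form a moment sequence with a positive limit, normalized here to be $1$.

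\begin{theo}
\label{thm:sharp}
Let $v_k=1+\int_{[0,1)}\rho^k\,d\nu(\rho)>0$ for all $k$, where $\nu$ is a finite signed measure. Then $w$ is unimodal for one trajectory if and only if the total variation $\|\nu\|$ is at most $1$.
\end{theo}
\begin{proof}
If $\|\nu\|\le1$, then
\[
v_k=(1-\|\nu\|)+\int(1-\rho^k)\,d\nu_-+\int(1+\rho^k)\,d\nu_+
\]
has the form \eqref{eq:cone}, and Theorem~\ref{thm:cone} applies. Suppose now that $\|\nu\|>1$. We verify the hypothesis of Lemma~\ref{lem:fail} in three steps.

\emph{Step 1: an operator that detects degeneracy.} Let $S$ be a Borel function on the disc with $|S|\le1$ and $S(\bar z)=\overline{S(z)}$. Define an operator $K_S$ on real $\ell^2$ by
\[
\ip{K_Sf}h=\int_{[0,1)}\int_0^{2\pi}(Sf\bar h)(\sqrt\rho\,e^{it})\,\frac{dt}{2\pi}\,d\nu(\rho).
\]
The part with $\rho>1-\delta$ has norm at most $|\nu|((1-\delta,1))$. On the disc $|z|^2\le1-\delta$, the unit ball of $\ell^2$ is relatively compact in the uniform norm. Hence $K_S$ is compact, and $S\mapsto K_S$ is norm continuous under convergence in the measure $d|\nu|\,dt$.

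For stable $p,q$ of the same degree, let $X=p/\tilde q$, $Y=q/\tilde p$ and $S_{p,q}=X\bar Y$. Then $S_{p,q}=1$ on the circle, and $|S_{p,q}|=|p/\tilde p|\,|q/\tilde q|\le1$ in the disc. Therefore $T_{p,q}=I+K_{S_{p,q}}$ satisfies
\[
\ip{T_{p,q}f}h=\ip{v\circ(Xf)}{Yh}.
\]
The functions $Xf$ fill $V_p^\perp$ and the functions $Yh$ fill $V_q^\perp$. So $T_{p,q}$ has a kernel exactly when $v\circ g\in V_q$ for some nonzero $g\perp V_p$, that is, when $(p,q)$ is degenerate.

For an invertible real operator of the form identity plus compact, the parity of the number of negative eigenvalues, counted with algebraic multiplicity, is locally constant. This is the Leray--Schauder index \cite{Deimling}. The operator $T_{p,p}$ is positive definite. It thus suffices to find an invertible $T_{p,q_0}$ with odd parity.

\emph{Step 2: a model operator.} Let $m_k=\int\rho^k\,d|\nu|$. This sequence is non-increasing and $m_0>\max(1,m_1)$, so there is $\theta\in(0,1)$ with $\theta m_0>1>\theta m_1$. Let
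\[
S_0(z)=-\theta\,\frac{d\nu}{d|\nu|}(|z|^2),
\]
where the density is chosen to be $\pm1$ everywhere. Then $I+K_{S_0}$ is diagonal with entries $1-\theta m_k$. It is invertible and has exactly one negative eigenvalue. It remains to approximate $S_0$ in measure by functions $S_{p,q}$ of degree at least two.

\emph{Step 3: approximation.} Let $\Phi$ be a real polynomial with $\Phi(0)=1$ and no zeros in the closed disc. Choose $b,b'\in(-1,1)$ with $bb'=S_0(0)$. For $n>\deg\Phi$, put
\[
p=z^n+b,\qquad q=z^n\Phi(1/z)+b'\Phi(z).
\]
Both are stable, the second by Rouch\'e's theorem. As $n\to\infty$, we have $X\to b/\Phi$ and $Y\to b'\Phi$ in the open disc, so $S_{p,q}\to S_0(0)\bar\Phi/\Phi$. Let $\chi$ be any real polynomial, and take for $\Phi$ the Taylor polynomials of $e^{\chi-\chi(0)}$. This shows that $S_0(0)e^{-2i\operatorname{Im}\chi}$ can be approximated. At the origin this function equals $S_0$.

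By regularity of $|\nu|$, there are disjoint finite unions of closed intervals $E_0,E_1\subset(0,1)$ with the following property. Outside a set of arbitrarily small $|\nu|$-measure, each $\rho\in(0,1)$ lies in $E_0$ if $S_0(\sqrt\rho)=S_0(0)$, and in $E_1$ otherwise. The annular sectors
\[
\{\sqrt\rho\,e^{it}:\ \rho\in E_0\cup E_1,\ \delta\le|t|\le\pi-\delta\}
\]
form a compact set with connected complement. Consider the function equal to $0$ on the sectors over $E_0$, and to $i\pi/2$ and $-i\pi/2$ on the upper and lower sectors over $E_1$. By Runge's theorem, it is a uniform limit there of polynomials $\chi$. Replacing $\chi(z)$ by $\frac12(\chi(z)+\overline{\chi(\bar z)})$ makes them real. Then $S_0(0)e^{-2i\operatorname{Im}\chi}$ is close to $S_0$ outside a set of small measure, as required.
\end{proof}

\section{The case of multiple trajectories}
\label{sec:multiple}

With two trajectories, the contributions of the two adjoint solutions to the gradient can cancel. This rules out every weighting but the classical one.

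\begin{theo}
\label{thm:multi}
Let $m\ge2$. Then $w$ is unimodal for $m$ trajectories if and only if $N=\infty$ and $w_k=w_0\gamma^k$ for some $\gamma\in(0,1]$.
\end{theo}
\begin{proof}
Sufficiency is the result of \cite{BaratchartOlivi}. For completeness we derive it from the optimality conditions of \cite{Wilson,HylandBernstein}. By rescaling, assume $w\equiv1$. Let $x_k^*=A_*^kB_*$, and
\begin{align*}
O&=\sum_k(CA^k)^\top CA^k,& Z&=\sum_k(CA^k)^\top C_*A_*^k,\\
P&=\sum_kx_kx_k^\top,& M&=\sum_kx_k^*x_k^\top.
\end{align*}
Then $a_k=Ox_k-Zx_k^*$, and stationarity reads
\[
OB=ZB_*,\qquad OAP=ZA_*M,\qquad CP=C_*M.
\]
Hence $OP=O(APA^\top+BB^\top)=Z(A_*MA^\top+B_*B^\top)=ZM$. By minimality, $O$ and $P$ are invertible, so $T=MP^{-1}$ has the inverse $O^{-1}Z$. The three equations become $B=T^{-1}B_*$, $A=T^{-1}A_*T$ and $C=C_*T$. Thus $\LL=0$.

For necessity it suffices to take $m=2$, since zero columns can be appended to $B$ and $B_*$. Fix $j\ge0$ and let $n=j+3$. On the basis $e_0,\dots,e_{n-1}$, let $Ae_i=e_{i+1}$ with $e_n=0$, and put
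\[
B=\begin{bmatrix}e_1&e_0\end{bmatrix},\qquad
C=\begin{bmatrix}e_{n-2}^\top\\e_{n-1}^\top\end{bmatrix},\qquad\text{so that}\quad
u(z)=\begin{bmatrix}z^j&z^{j+1}\\z^{j+1}&z^{j+2}\end{bmatrix}.
\]
This triple is stable and minimal. Given a $2\times2$ matrix $R$ of rank at most one, let $y$ be the entrywise product of $R$ and $u$. These data are of the form \eqref{eq:loss}, as they are obtained by rescaling the rows of $C$ and the columns of $B$.

Suppose first that $N=\infty$ and $w$ is not geometric. Choose $j$ with $v_jv_{j+2}\ne v_{j+1}^2$, and let
\[
\lambda=\frac{v_j+2v_{j+1}+v_{j+2}}{v_jv_{j+2}-v_{j+1}^2}\ne0,\qquad
R=\begin{bmatrix}1-\lambda v_j&1+\lambda v_{j+1}\\1+\lambda v_{j+1}&1-\lambda v_{j+2}\end{bmatrix}.
\]
The choice of $\lambda$ gives $\det R=0$, and the source term is
\[
g(z)=\lambda\begin{bmatrix}z^j&-z^{j+1}\\-z^{j+1}&z^{j+2}\end{bmatrix}\ne0.
\]
For the first trajectory, \eqref{eq:adjoint} yields $a_{j+1}=-\lambda e_{n-1}$, and $a_k=0$ for all other $k$. For the second, it yields $a_{j+2}=\lambda e_{n-1}$, and zero otherwise. So $\nabla_B\LL=0$. The second trajectory is at time $k+1$ where the first is at time $k$, and its source and adjoint values at those times have the opposite sign. Their contributions to $\nabla_A\LL$ and $\nabla_C\LL$ in \eqref{eq:gradient} therefore cancel, and the point is spurious.

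Suppose now that $N<\infty$. Take $j=N-2$, and define the data by
\[
R=\begin{bmatrix}-v_j&v_{j+1}\\1&-v_{j+1}/v_j\end{bmatrix}.
\]
In the model, replace the first row of $C$ by zero, which keeps the triple minimal. Since $w_{j+2}=0$, the second row of $g$ vanishes, and the first is $(z^j,-z^{j+1})$. Thus $C^\top g=0$, and the adjoint solution is zero. The first row of $\nabla_C\LL$ is $e_{j+1}^\top-e_{j+1}^\top=0$. This point is again spurious.
\end{proof}

\section{Applications of the general theory}
\label{sec:application}

\subsection{Local minima}

For local minima, the controllability assumption can be dropped.

\begin{cor}
In the setting of Theorem~\ref{thm:finite} or Theorem~\ref{thm:cone}, every stable local minimum of $\LL$ is global.
\end{cor}
\begin{proof}
Consider a local minimum that is not controllable. In a suitable basis,
\[
A=\begin{bmatrix}A_1&A_2\\0&A_3\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad C=\begin{bmatrix}C_1&C_2\end{bmatrix},
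\]
where the block $A_3$ is not empty. Neither $\LL$ nor $g$ depends on $(A_3,C_2)$, so small changes of this pair give further local minima, and $a_0=0$ at each of them. Varying $C_2$ shows that $g^i(A_3)=0$ for every coordinate $i$, and the same holds with $A_3+\varepsilon I$ in place of $A_3$. So $g^i$ vanishes on a segment, and $g=0$.
\end{proof}

\subsection{Continuous time}

Consider the differential equation $\dot x=Ax$, $x(0)=x_0$, with the loss
\[
\LL(A,x_0,C)=\frac12\int_0^\infty|Cx(t)-y(t)|^2\,\frac{dt}{v(t)}.
\]
The data come from an equation of the same size, and stability now refers to the open left half-plane.

\begin{cor}
If $v$ has the form \eqref{eq:bernstein}, then every stable controllable stationary point has $\LL=0$.
\end{cor}
\begin{proof}
We repeat the proof of Theorem~\ref{thm:cone} with Laplace transforms in the variable $\zeta$. Now $g=r/v$ and $V_p=\{U/p:\deg U<n\}$, and orthogonality to $V_p$ means divisibility by $p(-\zeta)$. The variation $\delta A=x_0\kappa^\top$ multiplies the transform of $u$ by $\kappa^\top(\zeta I-A)^{-1}x_0$. So \eqref{eq:second} holds for all $F=D/p$ with $\deg D\le n$.

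Partial fractions give such an $F$ with
\[
F(\zeta)+F(-\zeta)=\mu(\zeta)=\frac{q(\zeta)q(-\zeta)}{p(\zeta)p(-\zeta)}.
\]
Multiplying the transform of $g$ by $\mu$ gives the transform of some $h\in L^2(0,\infty)$, and \eqref{eq:identity} becomes $\int v\,g\cdot h\,dt=0$.

Let $\varphi(s)=\int e^{-st}g\cdot h\,dt$. The product of the transforms of $g^i$ and $h^i$ lies in the Hardy space $H^1$ of the right half-plane, so its $L^1$ norm on $\operatorname{Re}\zeta=s/2$ is largest at $s=0$. Since $\mu>0$ on the imaginary axis, Plancherel's theorem gives $|\varphi(s)|\le\varphi(0)$. Consequently
\[
0=c_0\varphi(0)-c_1\varphi'(0)+\int\bigl(\varphi(0)-\varphi(s)\bigr)\,d\eta(s)\ge c_0\varphi(0).
\]
Hence $\varphi(0)=0$, and so $g=0$.
\end{proof}

\subsection{Models without a readout}

One may instead observe the whole state, start from known basis vectors, and train $A$ alone. Then even geometric discounting fails. The obstruction is a disconnectedness of minimal realizations, of the kind discussed in \cite{Brockett,Umenberger}.

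\begin{prop}
For every weighting with $N\ge6$, there is a stable $A_*\in\R^{3\times3}$ such that $L(A)=\sum_kw_k\|A^k-A_*^k\|_F^2$ has a stable local minimum that is not global.
\end{prop}
\begin{proof}
Let $A_*e_0=se_1$, $A_*e_1=se_2$ and $A_*e_2=0$, with $s$ large. Then $L(-A_*)=8w_1s^2$. The set $\mathcal K=\{A\in\R^{3\times3}:L(A)\le8w_1s^2\}$ is bounded, and it is closed by lower semicontinuity.

On $\mathcal K$, the numbers $c_k=e_2^\top A^ke_0$ satisfy $c_2=s^2+O(s)$, and $c_k=O(s)$ for the other $k\le5$. So the Hankel matrix $(c_{i+j})_{0\le i,j\le2}$ has an inverse of norm $O(s^{-2})$. By the Cayley--Hamilton theorem, the lower coefficients of the characteristic polynomial of $A$ are $O(1/s)$, and $A$ is stable.

The Hankel matrix has the factor $[e_0,Ae_0,A^2e_0]$, whose determinant therefore does not vanish on $\mathcal K$. This determinant equals $\pm s^3$ at $\pm A_*$. A minimizer of $L$ over the compact part of $\mathcal K$ where it is negative is a local minimum different from $A_*$.
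\end{proof}

\section{Worked examples}
\label{sec:examples}

Take the three samples $y=(\frac12,1,1)$. They come from a stable system of order two, with $q=(z-2+\sqrt2)^2$. For uniform weights, $w\circ y=\frac12+z+z^2$ is itself a stable polynomial. A controllable model with this characteristic polynomial and zero readout is a spurious stationary point. For the binomial weights $(1,\frac23,\frac16)$, we get $w\circ y=\frac16(z+1)(z+3)$, whose zeros have left the open disc.

Next, take $w=(\varepsilon,1,1,\dots)$, which corresponds to $\nu=(1/\varepsilon-1)\delta_0$. By Theorem~\ref{thm:sharp}, it is unimodal for one trajectory exactly when $\varepsilon\ge\frac12$. Below this threshold there is a true local minimum. Indeed, let $n=1$, $A=\lambda$, and $y_k=a^k$ with $\varepsilon/(1-\varepsilon)<a<1$. Then
\[
\|\Pi_py\|_w^2=\frac{K(a\lambda)^2}{K(\lambda^2)},\qquad K(x)=\varepsilon+\frac x{1-x}.
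\]
This function vanishes at one point of $(-1,0)$ and tends to zero as $\lambda\to-1$. So it has a local maximum in between, at which the loss has a spurious local minimum.

Theorem~\ref{thm:finite} also applies to stochastic training. Centered measurement noise of finite variance adds only a constant to the expected loss. If $\sigma$ is drawn at random at each step, as proposed in \cite{FMS}, then the expected loss is that of the mean measure. To make the mean proportional to \eqref{eq:binomial}, toss $2H$ fair coins, subtract $H$ from the number of heads, and discard negative outcomes.

We close with the limits of these results. They describe the loss for stable models and realizable data. They give no running time for gradient descent, and do not keep its iterates inside the stable set. The spurious points constructed in Sections~\ref{sec:single} and~\ref{sec:multiple} need not be local minima. For a single trajectory, we do not have a necessary and sufficient condition outside the class of Theorem~\ref{thm:sharp}.

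\end{document}
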